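\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{eg}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nm}[1]{\|#1\|_{-1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Momentum without Velocity in the Temporal Evolution of\\ Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Wasserstein temporal gradient describes the instantaneous change of the conditional Fr\'echet mean of a time-indexed random distribution on the line. We ask whether such a derivative exists for distributions on a convex body in $\R^d$. Suppose that the response has a density below a fixed bound with probability bounded away from zero, and that its conditional law is Lipschitz in time, for example in total variation. We prove that the mean curve is then Lipschitz in the Sobolev norm $\dot H^{-1}$, in every dimension and with no regularity assumption on transport maps. It therefore has a square integrable momentum at almost every time. It also has a temporal gradient at almost every time if the mean densities are uniformly bounded below on convex supports. In general the momentum cannot be replaced by a velocity. For every $d\ge2$ we construct a model with finitely many positive polynomial densities and weights affine in time whose means satisfy $W_2(\mu_s,\mu_t)\asymp|t-s|^{1/2}$ for all $s,t$, so that the gradient exists at no time. For fully observed responses with uniformly bounded densities, we estimate the momentum consistently at almost every time, and at the optimal rate $n^{-1/5}$ under second-order smoothness in time.\\

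\noindent\textit{Key words and phrases}: Fr\'echet regression, Wasserstein temporal gradient, Continuity equation, Stability of barycenters, Bellman function.
\end{abstract}

\section{Introduction}

Samples of distributions indexed by time are commonly summarized by their conditional Fr\'echet mean, or barycenter, in the Wasserstein metric (Agueh and Carlier, 2011; Petersen and M\"uller, 2019). Chen and M\"uller (2021) described the dynamics of such data by the velocity field of the mean curve, the Wasserstein temporal gradient, and applied it to income and mortality. Their distributions are univariate. The quantile function of the mean is then the mean of the quantile functions, so smoothness in time passes directly from the model to the mean curve. For multivariate responses, such as joint distributions of income and wealth, conditional means still make sense (Fan and M\"uller, 2021). However, they solve a system of Monge--Amp\`ere equations on an unknown support, and it is not clear that they have a derivative in time.

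Existing work assumes this kind of regularity, imposes it by penalization, or gives bounds too weak to imply it. Yi, Balakrishnan and Mena (2026) obtain minimax rates for multivariate velocity fields, assuming that the velocity is smooth and the densities are bounded below. Carlier, Eichinger and Kroshnin (2021) linearize barycenters with an entropic penalty. Quadratic growth of the unpenalized Fr\'echet functional is known when the potentials from the unknown barycenter are strongly convex (Chewi et al., 2020; Le Gouic et al., 2023). This condition is hard to verify, since averaging need not even preserve convexity of the support (Santambrogio and Wang, 2016). Under conditions on the responses alone, Carlier, Delalande and M\'erigot (2024) prove that the barycenter is H\"older continuous, with exponent $1/5$, in the total variation distance between the laws of the responses. Recent stability results for Brenier potentials and maps concern a single transport problem (e.g., Caja-Lopez, Delgadino and Kitagawa, 2026; Letrouit and Manole, 2026).

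We show that the derivative which survives in higher dimensions is the momentum, which on the line is density times velocity. Our main result, Theorem~\ref{thm:lip}, is a Lipschitz bound for barycenters in the Hilbert norm $\dot H^{-1}$. Its only spatial assumption is an upper bound on the densities of a positive fraction of the responses. It yields a square integrable momentum at almost every time for every Lipschitz model, and the temporal gradient when the mean densities are bounded below on convex supports (Theorem~\ref{thm:exist}). Some condition on the mean is needed for the latter. In every dimension $d\ge2$, mass can cross an empty region at a steady rate although all responses are analytic and positive, and the gradient then exists at no time (Theorem~\ref{thm:no}). The momentum can be estimated without any such condition (Theorem~\ref{thm:est}).

The proof of Theorem~\ref{thm:lip} starts from the linear interpolation of potentials used by Delalande and M\'erigot (2023). Each response provides a flux between the two barycenters, with an energy bound involving a weight that may be singular. The barycenter equation implies that, at each relevant location and scale, this weight is bounded for a fixed fraction of the responses. The difficulty is that these responses change with location and scale. We combine their contributions by a Bellman function along the heat flow, a technique from weighted harmonic analysis (Nazarov, Treil and Volberg, 1999; Petermichl and Volberg, 2002). Negative Sobolev norms have been compared with $W_2$ by Peyre (2018), and used in the dual barycenter problem by Li, Zhu and Chen (2026).

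Section~\ref{sec:prelim} defines gradients and momenta. Their existence is studied in Section~\ref{sec:exist} and estimation in Section~\ref{sec:est}. All proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Barycenters in the Wasserstein Space}

Let $\D\subset\R^d$ be compact and convex with nonempty interior, and let $\W$ be the set of probability measures on $\D$. We write $W_r$ for the Wasserstein distance of order $r\in[1,\infty]$, and $g\#p$ for the image of $p$ under a map $g$. Measures are identified with their densities, and $\W_L$ is the set of $p\in\W$ with density at most $L$. Both $\W$ and the set of laws on $\W$ are compact for weak convergence.

A barycenter of a law $\Pi$ on $\W$ is a minimizer over $\W$ of
\[
M_\Pi(p)=\tfrac12\int W_2^2(p,q)\,\Pi(\mathrm dq).
\]
Barycenters exist, and limits of barycenters of convergent laws are barycenters of the limit. If $\Pi(\W_L)\ge\alpha>0$, the barycenter $\mu_\Pi$ is unique and
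\begin{equation}\label{eq:dens}
\mu_\Pi\in\W_{L\alpha^{-d}};
\end{equation}
see Agueh and Carlier (2011), Kim and Pass (2017) and Carlier, Eichinger and Kroshnin (2021, Proposition 4.7 and Remark 4.8).

Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure on $\D$. For a signed measure $\sigma$ on $\D$ with total mass zero, the $\dot H^{-1}$ norm is
\[
\nm\sigma=\sup\Big\{\int g\dd\sigma:\ g\text{ Lipschitz},\ \|\nabla g\|\le1\Big\}.
\]
When it is finite, there is a unique field $\mathcal R\sigma$ in the $L^2$ closure of the gradients such that $\int g\dd\sigma=\int_\D\nabla g\cdot\mathcal R\sigma\dd x$ for all Lipschitz $g$, and $\|\mathcal R\sigma\|=\nm\sigma$. By Kantorovich duality, for $1\le r<\infty$,
\begin{equation}\label{eq:compare}
W_r^r(p,p')\le \mathrm{diam}(\D)^{r-1}W_1(p,p')\le \mathrm{diam}(\D)^{r-1}|\D|^{1/2}\nm{p-p'}.
\end{equation}
If $p\ge c>0$ on $\D$, then $W_2(p,p')\le2c^{-1/2}\nm{p-p'}$ (Peyre, 2018).

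\subsection{Temporal Gradients and Temporal Momenta}

Consider a random time $T\in[0,1]$ and a random response $P\in\W$. Let $\Pi_t$ be the law of $P$ given $T=t$. Fix $L<\infty$ and $\alpha\in(0,1]$. We call two laws on $\W$ \emph{$(\delta,\varepsilon)$-close} if they have a coupling $(P,P')$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:close}
P=P'\qquad\text{or}\qquad P,P'\in\W_L\ \text{ and }\ W_\infty(P,P')\le\varepsilon.
\end{equation}
In particular, laws at total variation distance $\delta$ are $(\delta,0)$-close. Our model assumptions are as follows.
\begin{itemize}
\item[(A1)] $\Pi_t(\W_L)\ge\alpha$ for all $t$.
\item[(A2)] For some $\Lambda<\infty$ and all $s,t$, the laws $\Pi_s$ and $\Pi_t$ are $(\Lambda|t-s|,\Lambda|t-s|)$-close.
\end{itemize}

The conditional Fr\'echet mean is $\mu_t=\mu_{\Pi_t}$. By \eqref{eq:dens} there is an optimal map $\Upsilon_{t,s}$ from $\mu_t$ to $\mu_s$. The \emph{Wasserstein temporal gradient} of Chen and M\"uller (2021) is
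\begin{equation}\label{eq:V}
V_t=\lim_{\Delta\to0}\frac{\Upsilon_{t,t+\Delta}-\mathrm{id}}{\Delta}\quad\text{in }L^2(\mu_t),
\end{equation}
when the limit exists. The quotient has norm $W_2(\mu_t,\mu_{t+\Delta})/|\Delta|$. We define the \emph{temporal momentum} by
\begin{equation}\label{eq:J}
J_t=\lim_{\Delta\to0}J_{t,\Delta}\quad\text{in }L^2(\D),\qquad J_{t,\Delta}=\frac{\mathcal R(\mu_{t+\Delta}-\mu_t)}{\Delta}.
\end{equation}
It is the flux of least $L^2$ norm that satisfies $\partial_t\mu_t+\dv J_t=0$ with no flow through $\partial\D$.

\begin{eg}
Let $d=1$, and let $\mu_t$ have a smooth distribution function $F_t$ with positive density $f_t$. Then $V_t=(\partial_tF_t^{-1})\circ F_t$ and $J_t=-\partial_tF_t=f_tV_t$. Thus $J_t(x)$ is the net mass that passes the level $x$ per unit time.
\end{eg}

\begin{eg}
Assumption (A2) covers responses whose frequencies change, such as $\Pi_t(\mathrm dq)=\lambda(t,q)\Pi(\mathrm dq)$ with $\lambda$ uniformly Lipschitz in $t$. It also covers responses that move, $P=g_T\#q$. Here $(g,q)$ is random and independent of $T$, the maps satisfy $|g_t-g_s|\le\Lambda|t-s|$, and $g_t\#q\in\W_L$.
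\end{eg}

\section{Existence of Temporal Derivatives}\label{sec:exist}

\subsection{Lipschitz Stability of Barycenters}

\begin{thm}\label{thm:lip}
Let $d\ge1$. There is a constant $C$, depending only on $\D$, $L$ and $\alpha$, such that
\[
\nm{\mu_\Pi-\mu_{\Pi'}}\le C(\delta+\varepsilon)
\]
whenever $\Pi$ and $\Pi'$ are $(\delta,\varepsilon)$-close and both give probability at least $\alpha$ to $\W_L$.
\end{thm}

The laws may have infinite support, and the responses may vanish or have disconnected supports. By \eqref{eq:compare}, the theorem raises the total variation exponent $1/5$ of Carlier, Delalande and M\'erigot (2024) for $W_2$ to $1/2$. It gives a Lipschitz bound in $W_2$ if $\mu_\Pi$ is bounded below on $\D$. For differentiation in time, the essential point is that the norm is Hilbertian.

\subsection{Existence of Momenta and Gradients}

For the gradient we need a condition on the mean curve. For the momentum we do not.
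\begin{itemize}
\item[(A3)] For some $c>0$ and almost every $t$, the support of $\mu_t$ is convex and $\mu_t\ge c$ on it.
\end{itemize}

\begin{thm}\label{thm:exist}
Assume (A1)--(A2). Then $J_t$ exists for almost every $t$, it satisfies $\|J_t\|\le C\Lambda$ with $C=C(\D,L,\alpha)$, and for all Lipschitz $g$ and $s<t$,
\begin{equation}\label{eq:ce}
\int g\dd\mu_t-\int g\dd\mu_s=\int_s^t\!\int_\D\nabla g\cdot J_u\dd x\dd u .
\end{equation}
If (A3) also holds, then $t\mapsto\mu_t$ is Lipschitz in $W_2$, and $V_t$ exists for almost every $t$.
\end{thm}

Convexity in (A3) is used only to extend functions from the support with a uniform bound on the $L^2$ norm of the gradient. If the densities $\mu_t$ are merely positive almost everywhere on $\D$, then \eqref{eq:ce} still provides a velocity field $J_t/\mu_t$ in $L^1(\mu_t)$.

\subsection{A Model with No Gradient at Any Time}

Smoothness and positivity of the responses cannot take the place of (A3).

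\begin{thm}\label{thm:no}
Let $d\ge2$. There are polynomial probability densities $q_1,\dots,q_N$, strictly positive on $\D$, and weights $\lambda_j(t)$ affine in $t$, such that the means of $\Pi_t=\sum_j\lambda_j(t)\delta_{q_j}$ satisfy
\[
c|t-s|^{1/r}\le W_r(\mu_s,\mu_t)\le C|t-s|^{1/r},\qquad s,t\in[0,1],\quad 1\le r<\infty,
\]
for some constants $c,C>0$. In particular, $V_t$ exists for no $t$. Moreover, there is no time interval on which $\partial_t\mu_t+\dv(v_t\mu_t)=0$ has a solution $v\in L^1(\mu_t\dd t)$.
\end{thm}

In this model all the means vanish on a spherical shell, while the mass enclosed by the shell decreases at a rate bounded away from zero. The model satisfies (A1)--(A2), so the momentum exists, and it carries mass through a region where there is none. It follows that the exponent $1/2$ for $W_2$ obtained from Theorem~\ref{thm:lip} is optimal. Theorem~\ref{thm:lip} is also the tool that gives the lower bound at every pair of times.

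\section{Estimation and Theory}\label{sec:est}

Let $(T_i,P_i)$, $i=1,\dots,n$, be independent copies of $(T,P)$, with the $P_i$ fully observed. For a bandwidth $h$, let $\widehat\mu_t$ be the barycenter, with equal weights, of those $P_i$ for which $|T_i-t|\le h$. If there are none, let it be uniform on $\D$. We estimate the momentum by
\[
\widehat J_{t,\Delta}=\mathcal R(\widehat\mu_{t+\Delta}-\widehat\mu_t)/\Delta ,
\]
which requires two barycenters and one Neumann problem for the Laplacian. We use the following conditions, the second only for the faster rate.
\begin{itemize}
\item[(R1)] $T$ has a Lipschitz density $f_T$ that is bounded away from zero on $[0,1]$.
\item[(R2)] $\|\Pi_{t+s}+\Pi_{t-s}-2\Pi_t\|_{\mathrm{TV}}\le\Lambda s^2$ whenever $t\pm s\in[0,1]$.
\end{itemize}

\begin{thm}\label{thm:est}
Assume (A1) with $\alpha=1$, (A2) and (R1). Put $\gamma=2$ if (R2) holds and $\gamma=1$ otherwise. If $J_t$ exists, $\Delta>0$ and $[t-h,t+\Delta+h]\subset[0,1]$, then
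\[
\big(\E\|\widehat J_{t,\Delta}-J_t\|^2\big)^{1/2}\le C\,\frac{h^\gamma+(nh)^{-1/2}}{\Delta}+\|J_{t,\Delta}-J_t\|,
\]
where $C$ depends only on $\D$, $L$, $\Lambda$ and $f_T$. In particular, with $h=n^{-1/3}$ and $\Delta=n^{-1/6}$ the estimator is consistent at almost every $t$. If (R2) holds and $\|J_{t,\Delta}-J_t\|=O(\Delta)$, the choice $\Delta=h=n^{-1/5}$ gives the rate $O(n^{-1/5})$.
\end{thm}

The rate $n^{-1/5}$ is the one that Chen and M\"uller (2021) give for the gradient on the line, and it is optimal in every dimension. Indeed, let $P$ be a smooth compactly supported density, translated by a small fixed vector $z$ with probability $\pi(T)$ and left in place otherwise. Then $\int_\D J_t\dd x=\pi'(t)z$. The problem thus contains that of estimating the derivative of a binary regression function with bounded second derivative, whose minimax rate is $n^{-1/5}$ (Stone, 1980).

The proof rests on a bound of separate interest. If $\widehat\mu^{(m)}$ is the barycenter of $m$ independent draws from a law $\Pi$ on $\W_L$, then
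\begin{equation}\label{eq:emp}
\E\nm{\widehat\mu^{(m)}-\mu_\Pi}^2\le C(\D,L)/m .
\end{equation}
We do not treat responses that are observed only through samples, and we do not know whether one-sided versions of $J_t$ exist at every time.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix: Derivations}

We assume that $0$ is an interior point of $\D$, and put $R=\max_\D|x|$ and $B_r=\{|x|<r\}$. Constants $C$ may change from line to line. We use the following standard extension property. If a convex body $K\subset\D$ contains a ball of radius $r_0$, then every Lipschitz $g$ on $K$ has a Lipschitz extension $\tilde g$ to $\R^d$, constant outside a bounded set, with
\begin{equation}\label{eq:ext}
\|\nabla\tilde g\|_{L^2(\R^d)}\le C(\D,r_0)\|\nabla g\|_{L^2(K)} .
\end{equation}

\subsection{Potentials and Duality}\label{sec:dual}

Let $\Phi$ consist of the functions $\varphi(x)=\psi^*(x)=\max_{y\in\D}\{x\cdot y-\psi(y)\}$ on $\R^d$, where $\psi$ is convex and $R$-Lipschitz on $\D$ and $\psi(0)=0$. The set $\Phi$ is compact for the uniform distance. Its elements are convex, with subgradients in $\D$. Kantorovich duality (Villani, 2003) reads
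\[
\tfrac12W_2^2(p,q)=\max_{\varphi\in\Phi}\ell(p,q,\varphi),\qquad
\ell(p,q,\varphi)=\int(\tfrac12|x|^2-\varphi)\dd p+\int(\tfrac12|y|^2-\psi)\dd q .
\]
We call a maximizer a \emph{potential from $p$ to $q$}. It satisfies $y\in\partial\varphi(x)$ on the support of every optimal coupling. Conversely, if this inclusion holds on the support of a coupling, then both the coupling and $\varphi$ are optimal. For a potential $\varphi$ from $p$ to $q$ and any $p'\in\W$,
\begin{equation}\label{eq:sub}
\tfrac12W_2^2(p',q)-\tfrac12W_2^2(p,q)\ge\int(\tfrac12|x|^2-\varphi)\dd(p'-p).
\end{equation}

We need the following form of the duality of Agueh and Carlier (2011). The quantity $\E\ell(p,P,\varphi)$ is continuous and affine both in $p$ and in the law of the random pair $(P,\varphi)\in\W\times\Phi$. By measurable selection, its maximum over pairs with $P\sim\Pi$ is $M_\Pi(p)$. The minimax theorem therefore gives a pair with $P\sim\Pi$ and
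\[
\min_p\E\ell(p,P,\varphi)=\min_pM_\Pi(p).
\]
We call such a pair a \emph{calibration} of $\Pi$. Limits in law of calibrations are calibrations. The \emph{slack} of a calibration is
\[
H(x)=\tfrac12|x|^2-\E\varphi(x)-\mathrm{const},\qquad\text{normalized by }\min_\D H=0 .
\]
For any barycenter $\mu$ we have $M_\Pi(\mu)\ge\E\ell(\mu,P,\varphi)\ge\min M_\Pi$, so equality holds throughout. Thus $\varphi$ is almost surely a potential from $\mu$ to $P$, and $H=0$ on $\supp\mu$. Conversely, if a pair and a measure $\mu$ have these two properties, then the pair is a calibration and $\mu$ is a barycenter. Finally, $H\ge0$ on all of $\R^d$. Indeed, if $\bar x$ is the projection of $x$ onto $\D$, then $\varphi(x)-\varphi(\bar x)\le\bar x\cdot(x-\bar x)$, whence $H(x)\ge H(\bar x)$.

\subsection{Derivation of Theorem~\ref{thm:lip}}

Let $\Gamma_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/(4\tau)}$, and write $\sigma_\tau=\Gamma_\tau*\sigma$. Double integrals are over subsets of $\R^d\times(0,\infty)$, with respect to $\mathrm dx\dd\tau$. Let $Z$ have density proportional to $e^{-|z|}$ on $\R^d$. We measure the curvature of a convex function $f$ at location $x$ and scale $\sqrt\tau$ by
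\[
\kappa_f(x,\tau)=\tau^{-1}\E_Z\big[f(x+\sqrt\tau Z)-f(x)\big]\ge0 .
\]
This is linear in $f$. Since $H\ge0$, every calibration satisfies
\begin{equation}\label{eq:kappa}
\E\kappa_\varphi(x,\tau)\le\tfrac12\E|Z|^2+H(x)/\tau .
\end{equation}

The theorem follows from two estimates for $\sigma=\mu'-\mu$. The first concerns one pair of responses. Let $q,q'\in\W_L$ with $W_\infty(q,q')\le\varepsilon$, and let $\varphi$ and $\varphi'$ be potentials from $\mu$ to $q$ and from $\mu'$ to $q'$. We will prove that for every $k>0$,
\begin{equation}\label{eq:one}
\iint_{\{\kappa_\varphi+\kappa_{\varphi'}\le k\}}\sigma_\tau^2\le C_k\Big[\int(\varphi-\varphi')\dd\sigma+C_0\varepsilon^2\Big],
\end{equation}
where $C_0=C_0(\D,L)$ and $C_k=C_k(\D,L)>0$. In particular, the bracket is nonnegative.

The second estimate removes the region where \eqref{eq:kappa} gives no control. Let $\mu,\mu'\in\W_{L_1}$ be barycenters of two laws, with slacks $H$ and $H'$. We will prove that for some $k_0=k_0(d)$,
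\begin{equation}\label{eq:two}
\nm\sigma^2\le C(\D)\Big[\iint_{\mathcal N}\sigma_\tau^2+L_1\mathcal H\Big],
\end{equation}
where
\[
\mathcal N=\{(x,\tau):H(x)+H'(x)\le k_0\tau\},\qquad \mathcal H=\int H\dd\mu'+\int H'\dd\mu .
\]

Assume these estimates, and take $\mu=\mu_\Pi$, $\mu'=\mu_{\Pi'}$ and $L_1=L\alpha^{-d}$. By \eqref{eq:dens} and the Poincar\'e inequality, $\nm\sigma\le C$, so we may suppose that $\delta\le\alpha/2$. Extend the coupling in \eqref{eq:close} so that $(P,\varphi)$ and $(P',\varphi')$ are calibrations. Let $E$ be the event \eqref{eq:close}, and put $\mathcal B=\int(\varphi-\varphi')\dd\sigma$.

On $E$ we have $\mathcal B+C_0\varepsilon^2\ge0$. This follows from two applications of \eqref{eq:sub} if $P=P'$, and from \eqref{eq:one} otherwise. We always have $|\mathcal B|\le C\nm\sigma$, because potentials are $R$-Lipschitz. Moreover, $\E\mathcal B=\int(H'-H)\dd\sigma=-\mathcal H$. Hence
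\begin{equation}\label{eq:budget}
\E\big[(\mathcal B+C_0\varepsilon^2)\mathbf 1_E\big]+\mathcal H\le C\delta\nm\sigma+C_0\varepsilon^2 .
\end{equation}

Put $k_1=\E|Z|^2+k_0$ and $k=4k_1/\alpha$. Fix $(x,\tau)\in\mathcal N$. By \eqref{eq:kappa} and Markov's inequality, the event
\[
E\cap\{P\in\W_L\}\cap\{\kappa_\varphi(x,\tau)+\kappa_{\varphi'}(x,\tau)\le k\}
\]
has probability at least $\alpha-\delta-\alpha/4\ge\alpha/4$. Taking the expectation of \eqref{eq:one} on $E\cap\{P\in\W_L\}$ and using Fubini's theorem gives
\[
\frac\alpha4\iint_{\mathcal N}\sigma_\tau^2\le C_k\,\E\big[(\mathcal B+C_0\varepsilon^2)\mathbf 1_E\big].
\]
With \eqref{eq:two} and \eqref{eq:budget}, this yields $\nm\sigma^2\le C(\delta\nm\sigma+\varepsilon^2)$, and Theorem~\ref{thm:lip} follows. It remains to prove the two estimates.

\begin{proof}[Proof of \eqref{eq:one}]
\emph{Step 1: Cofactors are controlled by curvature.}
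Let $f$ be smooth, with positive definite Hessian and at most quadratic growth, and write $\cof D^2f=(\det D^2f)(D^2f)^{-1}$. The $j$th diagonal entry of this matrix is the Jacobian of the gradient of the restriction of $f$ to a hyperplane $\{x_j=\mathrm{const}\}$. That gradient is injective. Changing variables on each hyperplane and integrating over $x_j$ gives
\begin{equation}\label{eq:slice}
\int_{B_r}\tr\cof D^2f\le Cr\sup_{B_r}|\nabla f|^{d-1},
\end{equation}
which is trivial for $d=1$. We deduce that
\begin{equation}\label{eq:cof}
\Gamma_\tau*(\tr\cof D^2f)(x)\le C(d)\,\kappa_f(x,\tau)^{d-1}.
\end{equation}
By translation, scaling and subtraction of a tangent plane, we may take $x=0$, $\tau=1$ and $f\ge f(0)=0$. Convexity then gives, for $r\ge1$,
\[
\sup_{B_r}|\nabla f|\le\sup_{B_{r+1}}f\le C\int_{B_{r+2}}f\le Ce^r\kappa_f(0,1).
\]
Insert this in \eqref{eq:slice} and sum over the shells $B_r\setminus B_{r-1}$, $r=1,2,\dots$. The Gaussian decay of $\Gamma_1$ gives \eqref{eq:cof}.

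\emph{Step 2: Interpolation.}
We may take $\varepsilon=W_\infty(q,q')\le2R$. Let $Y\sim q$ and $Y'\sim q'$ satisfy $|Y-Y'|\le\varepsilon$, and let $\xi$ be independent of them and uniform on $B_\varepsilon$. Let $(Y_s)_{0\le s\le1}$ run along the polygon $Y$, $Y+\xi$, $Y'+\xi$, $Y'$, spending time $1/3$ on each edge. If $\varepsilon=0$, put $Y_s=Y$. Then $|\dot Y_s|\le3\varepsilon$, and $Y_s$ has a density $q_s\le2^dL$. Indeed, on the outer edges $q_s$ is a convolution of $q$ or $q'$ with a probability measure, and on the middle edge $q_s(y)\le\Pr(|Y-y|\le2\varepsilon)/|B_\varepsilon|$. Put $b_s(y)=\E[\dot Y_s\mid Y_s=y]$.

Let $\beta=\frac12\dist(\cdot,\D)^2$. For $0<\eta\le1$, let $\rho_\eta$ be a symmetric mollifier supported in $B_\eta$, and set
\[
f_s=\big((1-s)\varphi+s\varphi'+\beta\big)*\rho_\eta+\tfrac\eta2|x|^2,\qquad u=f_0-f_1,\qquad X_s=(\nabla f_s)^{-1}(Y_s).
\]
Each $\nabla f_s$ is a diffeomorphism of $\R^d$ with $\nabla f_s(x)\cdot x\ge|x|^2-C|x|$. So $X_s$ stays in a ball that depends only on $\D$. Let $\sigma^\eta$ be the law of $X_1$ minus the law of $X_0$.

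For almost every $y$, the convex function $x\mapsto\varphi(x)+\beta(x)-x\cdot y$ has a unique minimizer, and $(\nabla f_0)^{-1}(y)$ converges to it as $\eta\to0$. Since $\beta\ge0$ vanishes on $\D$, this minimizer is, for $q$-almost every $y$, the image of $y$ under the optimal map from $q$ to $\mu$. The same holds for $\varphi'$. Therefore, as $\eta\to0$,
\begin{equation}\label{eq:limit}
\sigma^\eta_\tau(x)\to\sigma_\tau(x)\ \text{ for all }(x,\tau),\qquad \int u\dd\sigma^\eta\to\int(\varphi-\varphi')\dd\sigma .
\end{equation}

\emph{Step 3: A flux with bounded weighted energy.}
Differentiating $\nabla f_s(X_s)=Y_s$ gives $D^2f_s(X_s)\dot X_s=\nabla u(X_s)+\dot Y_s$, and $X_s$ has density $q_s(\nabla f_s)\det D^2f_s$. Define
\[
U_s=q_s(\nabla f_s)\cof D^2f_s,\quad z_s=\nabla u+b_s(\nabla f_s),\quad F=\int_0^1U_sz_s\dd s,\quad w=\int_0^1\tr U_s\dd s .
\]
Then $\int g\dd\sigma^\eta=\int\nabla g\cdot F\dd x$ for smooth $g$, that is, $\sigma^\eta=-\dv F$. Both $F$ and $w$ are bounded and supported in a fixed ball. By \eqref{eq:slice}, $\int w\le C(\D,L)$.

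Let $\mathcal E=\int_0^1\!\int z_s\cdot U_sz_s\dd x\dd s$. Taking $g=u$ and using $|b_s|\le3\varepsilon$, we find
\[
\mathcal E=\int u\dd\sigma^\eta+\int_0^1\!\!\int b_s(\nabla f_s)\cdot U_sz_s\dd x\dd s\le\int u\dd\sigma^\eta+\tfrac12\mathcal E+\tfrac92\varepsilon^2\int w .
\]
The Cauchy--Schwarz inequality gives $|F|^2\le w\int_0^1z_s\cdot U_sz_s\dd s$. With $0/0=0$, it follows that
\begin{equation}\label{eq:energy}
\int\frac{|F|^2}{w}\le\mathcal E\le2\Big[\int u\dd\sigma^\eta+C_0\varepsilon^2\Big].
\end{equation}

\emph{Step 4: The Bellman function.}
For $K>0$, define on $\R^d\times[0,\infty)$
\[
\Theta(F,w)=\frac{|F|^2}{c(w)},\qquad c(w)=w+2K-\frac{K^2}{K+w}.
\]
The function $c$ is concave and $c(w)\ge w+K$. The second derivative of $\Theta$ in a direction $(a,b)\in\R^d\times\R$ is
\[
D^2\Theta[a,b]=\frac2c|a-c'v|^2+|c''||v|^2\ge0,\qquad v=\frac{bF}{c}.
\]
For $w\le K$ we have $c\le5K/2$, $0<c'\le2$ and $|c''|\ge1/(4K)$. Hence, by the Cauchy--Schwarz inequality,
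\begin{equation}\label{eq:hess}
|a|^2\le\Big(\frac c2+\frac{c'^2}{|c''|}\Big)D^2\Theta[a,b]\le18K\,D^2\Theta[a,b]\qquad\text{if }w\le K .
\end{equation}
The functions $F_\tau=\Gamma_\tau*F$ and $w_\tau=\Gamma_\tau*w$ solve the heat equation and have Gaussian decay. Integration by parts gives
\[
-\frac{\mathrm d}{\mathrm d\tau}\int\Theta(F_\tau,w_\tau)\dd x=\int\sum_{j=1}^dD^2\Theta(F_\tau,w_\tau)[\partial_jF_\tau,\partial_jw_\tau]\dd x .
\]
Integrate over $\tau$, and use $\Theta\ge0$, \eqref{eq:hess} and $(\sigma^\eta_\tau)^2=(\dv F_\tau)^2\le d\sum_j|\partial_jF_\tau|^2$. This gives
\begin{equation}\label{eq:bell}
\iint_{\{w_\tau\le K\}}(\sigma_\tau^\eta)^2\le18dK\int\Theta(F,w)\le18dK\int\frac{|F|^2}{w}.
\end{equation}

Finally, fix $(x,\tau)$ with $\kappa_\varphi+\kappa_{\varphi'}\le k$. Since $\nabla\beta$ is $1$-Lipschitz, we have $\kappa_{f_s}(x,\tau)\le k+\E|Z|^2$ for all $s$ once $\eta$ is small. By \eqref{eq:cof},
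\[
w_\tau(x)\le K:=2^dL\,C(d)\,(k+\E|Z|^2)^{d-1}
\]
for such $\eta$. Now \eqref{eq:one} follows from \eqref{eq:bell}, \eqref{eq:energy}, \eqref{eq:limit} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two}]
By Plancherel's theorem,
\[
S:=\iint\sigma_\tau^2=(2\pi)^{-d}\int\frac{|\widehat\sigma(\omega)|^2}{2|\omega|^2}\dd\omega .
\]
This is finite because $\sigma$ is bounded, has compact support and has mass zero. By \eqref{eq:ext} with $K=\D$, we have $\nm\sigma^2\le C(\D)S$.

Use a smooth cutoff to write $\Gamma_1=\Gamma'+\Gamma''$, with $0\le\Gamma'\le\Gamma_1$ supported in $B_\rho$. As $\rho\to\infty$, $\Gamma''$ and its second derivatives tend to zero in $L^1$. So we can fix $\rho=\rho(d)$ such that $|\widehat{\Gamma''}(\omega)|\le\frac13(1+|\omega|^2)^{-1}$. Rescale both parts in the same way as $\Gamma_\tau$. Plancherel's theorem then gives $\iint(\Gamma''_\tau*\sigma)^2\le\frac29S$.

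The function $\bar H=H+H'$ is nonnegative, and $\bar H-|x|^2$ is concave. Thus for each $x$ there is a vector $a$ with $0\le\bar H(x+z)\le\bar H(x)+a\cdot z+|z|^2$ for all $z$. This forces $|a|^2\le4\bar H(x)$, so $\bar H^{1/2}$ is $1$-Lipschitz. Take $k_0=(\rho+1)^2$. If $(x,\tau)\notin\mathcal N$, then $\bar H>\tau$ on the ball of radius $\rho\sqrt\tau$ around $x$, and therefore
\[
|\Gamma'_\tau*\sigma(x)|\le\Gamma_\tau*\big(|\sigma|\mathbf 1_{\{\bar H>\tau\}}\big)(x).
\]
By Young's inequality and $\sigma^2\le L_1(\mu+\mu')$,
\[
\iint_{\mathcal N^c}(\Gamma'_\tau*\sigma)^2\le L_1\int_0^\infty(\mu+\mu')(\bar H>\tau)\dd\tau=L_1\mathcal H .
\]
Altogether $S\le\iint_{\mathcal N}\sigma_\tau^2+2L_1\mathcal H+\frac49S$, which proves \eqref{eq:two}.
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:exist}}

By Theorem~\ref{thm:lip}, $t\mapsto\mathcal R(\mu_t-\mu_0)$ is a $C\Lambda$-Lipschitz curve in a Hilbert space. It is therefore differentiable in norm almost everywhere and is the integral of its derivative. This proves the statements about $J_t$.

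Assume (A3), and let $t\in(0,1)$ be a time at which $J_t$ exists and the condition in (A3) holds. If $g$ is Lipschitz and vanishes on $\supp\mu_t$, then $s\mapsto\int g^\pm\dd\mu_s$ has a minimum at $t$. Hence $\int\nabla g\cdot J_t=0$. By \eqref{eq:dens}, the convex set $\supp\mu_t\subset\D$ has volume at least $\alpha^d/L$, so it contains a ball whose radius does not depend on $t$. For any smooth $g$, let $\tilde g$ be the extension in \eqref{eq:ext} of its restriction to $\supp\mu_t$. Then
\[
\Big|\int\nabla g\cdot J_t\Big|=\Big|\int\nabla\tilde g\cdot J_t\Big|\le C\|\nabla g\|_{L^2(\mu_t)} .
\]
By \eqref{eq:ce}, every $\zeta\in C_c^\infty((s,t)\times\R^d)$ thus satisfies
\[
\Big|\int_s^t\!\!\int\partial_u\zeta\dd\mu_u\dd u\Big|\le C(t-s)^{1/2}\|\nabla\zeta\|_{L^2(\mu_u\mathrm du)} .
\]
The Riesz theorem gives a field $v$ with $\partial_u\mu_u+\dv(v_u\mu_u)=0$ on $(s,t)$ and $\int_s^t\|v_u\|^2_{L^2(\mu_u)}\dd u\le C^2(t-s)$. By Ambrosio, Gigli and Savar\'e (2008, Theorem 8.3.1),
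\[
W_2(\mu_s,\mu_t)\le\int_s^t\|v_u\|_{L^2(\mu_u)}\dd u\le C(t-s).
\]
Their Proposition 8.4.6 states that along a $W_2$-absolutely continuous curve of densities, the limit \eqref{eq:V} exists for almost every $t$. \qed

\subsection{Derivation of Theorem~\ref{thm:no}}

After a dilation we may assume that $\D\supset B_{2d}$. Put $B=B_{1/3}$ and $A=\{1/3\le|x|\le2/3\}$. Fix a smooth function $\chi$ that equals $1$ on $B$ and $0$ outside $A\cup B$, and fix $a\in(0,1]$ such that $\frac12|x|^2-a\chi$ is convex.

Let $\mathcal Q$ be the set of polynomial densities that are positive on $\D$, and let $\mathcal M$ be the set of finitely supported laws on $\mathcal Q$. Then $\mathcal Q$ is dense in $\W$, and $\mathcal M$ is dense among the laws on $\W$. If $q$ is a density that is positive almost everywhere on $\D$, the potential $\varphi_{p,q}=\psi^*$ from $p$ to $q$ is unique, because $\nabla\psi$ is the optimal map from $q$ to $p$. By compactness of $\Phi$, potentials depend continuously on $(p,q)$ at such pairs. We write $\phi_{p,q}=\frac12|x|^2-\varphi_{p,q}$.

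We use three facts, which are proved below. First, there is a nonempty open set $\mathcal U$ of laws on $\W$ all of whose barycenters $\mu$ satisfy
\begin{equation}\label{eq:shell}
\mu(A)=0,\qquad \tfrac14<\mu(B)<\tfrac34 .
\end{equation}
Second, if $\mu(A)=0$ and $\eta>0$, there are $q\in\mathcal Q$ and $b\in\R$ with
\begin{equation}\label{eq:tilt}
|\phi_{\mu,q}-a\chi-b|<\eta\quad\text{on }\supp\mu .
\end{equation}
Third, each $q\in\mathcal Q$ has a constant $C_q$ such that, for all $p\in\W$ and $p'=(1+\xi)p\in\W$ with $\xi$ bounded,
\begin{equation}\label{eq:upper}
\tfrac12W_2^2(p',q)\le\tfrac12W_2^2(p,q)+\int\phi_{p,q}\,\xi\dd p+C_q\int\xi^2\dd p .
\end{equation}

\emph{Choice of the model.}
Fix $\Pi^\circ\in\mathcal M\cap\mathcal U$. Let $L$ bound its densities, and put $C_1=1+\int C_q\,\Pi^\circ(\mathrm dq)$. Define
\[
\mathcal C=\Big\{\Pi\in\mathcal M\cap\mathcal U:\ \Pi(\W_L)>\tfrac12,\ \int C_q\,\Pi(\mathrm dq)<C_1\Big\},
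\]
which contains $\Pi^\circ$. Let $\eta>0$ be small. The constants $C$ below depend only on $\D$, $L$ and $\chi$, and in particular not on $\eta$.

Cover $\D$ by finitely many open balls of diameter $\eta$. Choose $\Pi_0\in\mathcal C$ whose barycenter $\mu_0$ gives positive mass to the largest possible number of them. Take $q$ and $b$ from \eqref{eq:tilt} with $\mu=\mu_0$, and let $\Pi_t=(1-t)\Pi_0+t\delta_q$.

For small $t$ we have $\Pi_t\in\mathcal C$. Since $\mu_t\to\mu_0$, the measure $\mu_t$ then charges every ball that $\mu_0$ charges, and by maximality it charges no other. So $\supp\mu_t$ lies within distance $\eta$ of $\supp\mu_0$. The functions $e_s=\phi_{\mu_s,q}-a\chi-b$ are $C$-Lipschitz on $\D$ and tend uniformly to $e_0$ as $s\to0$. Hence there is $t_*\in(0,1)$ such that, for all $s,t\in[0,t_*]$,
\[
\Pi_t\in\mathcal C\qquad\text{and}\qquad |e_s|\le C\eta\ \text{ on }\supp\mu_t .
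\]

\emph{The error term.}
Let $\bar e_s$ be $e_s$ truncated at the levels $\pm C\eta$, and fix $\zeta\in C_c^\infty(\R^d)$ with $\zeta\ge\mathbf 1_\D$. Up to a constant, $e_s$ is a fixed smooth function minus a convex $R$-Lipschitz function. So $\dv(\zeta\nabla e_s)$ is a measure of total variation at most $C$, and
\[
\|\nabla\bar e_s\|^2\le\int\zeta\,\nabla\bar e_s\cdot\nabla e_s=-\int\bar e_s\,\dv(\zeta\nabla e_s)\le C\eta .
\]
Theorem~\ref{thm:lip} with $\alpha=1/2$ now gives, for $0\le s<t\le t_*$,
\begin{equation}\label{eq:err}
\Big|\int e_s\dd(\mu_t-\mu_s)\Big|=\Big|\int\bar e_s\dd(\mu_t-\mu_s)\Big|\le C\sqrt\eta\,(t-s).
\end{equation}

\emph{Transfer of mass.}
Put $m_t=\mu_t(B)$, $G=\frac12W_2^2(\cdot,q)$ and $\nu=(t-s)/(1-s)$. Then $t-s\le\nu\le1$ and $M_{\Pi_t}=(1-\nu)M_{\Pi_s}+\nu G$. By \eqref{eq:shell}, for small $\eta$,
\[
\int\phi_{\mu_s,q}(\mathbf 1_B-m_s)\dd\mu_s\ge am_s(1-m_s)-C\eta\ge a/8 .
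\]
Apply \eqref{eq:upper} with $p=\mu_s$ and $\xi=-a\nu(\mathbf 1_B-m_s)/(16C_1)$, and average over the responses under $\Pi_t$. The average of $\phi_{\mu_s,\cdot}$ under $\Pi_s$ is constant on $\supp\mu_s$ by Section~\ref{sec:dual}, so it does not contribute. We obtain
\[
M_{\Pi_t}(\mu_t)\le M_{\Pi_t}\big((1+\xi)\mu_s\big)\le M_{\Pi_t}(\mu_s)-c_1\nu^2,\qquad c_1=\frac{a^2}{256C_1}.
\]
Since $M_{\Pi_s}(\mu_t)\ge M_{\Pi_s}(\mu_s)$, it follows that $G(\mu_t)-G(\mu_s)\le-c_1(t-s)$. On the other hand, \eqref{eq:sub} and \eqref{eq:err} give
\[
G(\mu_t)-G(\mu_s)\ge a(m_t-m_s)-C\sqrt\eta\,(t-s).
\]
Choosing $\eta$ so small that also $C\sqrt\eta\le c_1/2$, we conclude that
\begin{equation}\label{eq:mass}
m_s-m_t\ge\frac{c_1}{2a}(t-s),\qquad 0\le s<t\le t_* .
\end{equation}

Every coupling of $\mu_s$ and $\mu_t$ moves a mass of at least $m_s-m_t$ across $A$. Thus $W_r(\mu_s,\mu_t)\ge\frac13(m_s-m_t)^{1/r}$. The upper bound follows from Theorem~\ref{thm:lip} and \eqref{eq:compare}. If the continuity equation held on an interval with $v\in L^1(\mu_t\dd t)$, then $m_t=\int\chi\dd\mu_t$ would be constant there, because $\nabla\chi=0$ almost everywhere for $\mu_t$. This contradicts \eqref{eq:mass}. Rescaling $[0,t_*]$ to $[0,1]$ gives Theorem~\ref{thm:no}.

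\begin{proof}[Proof of \eqref{eq:shell}]
We start from responses carried by randomly oriented segments, for which the problem resembles that of sliced barycenters (Bonneel et al., 2015). Let $\theta$ be uniform on the unit sphere $\Sigma$. Since $\E(\theta\cdot x)^{2j}$ is a positive multiple of $|x|^{2j}$, there is an even polynomial $g_1$ with $\E g_1(\theta\cdot x)=|x|^2(1-|x|^2)^2$. For small $a_0>0$, the function $g_0(s)=\frac d2s^2-a_0g_1(s)$ is strictly convex on $[-R,R]$, and $g_0'(1)<2d$.

Let $g$ equal $g_0$ on $[-1,1]$ and continue along its tangent lines outside, so that $g\le g_0$ on $[-R,R]$. The function $\varphi_\theta(x)=g(\theta\cdot x)$ has a Lipschitz gradient with values in $\D$, and its minimum is $0$. It therefore agrees on $\D$ with an element of $\Phi$. Moreover,
\[
H_*(x):=\tfrac12|x|^2-\E\varphi_\theta(x)\ge a_0|x|^2(1-|x|^2)^2\quad\text{on }\D,
\]
with equality for $|x|\le1$. Let $\mu_*=\frac12\delta_0+\frac12\mathrm{Unif}(\Sigma)$, and let $\Pi_*$ be the law of $P_\theta=\nabla\varphi_\theta\#\mu_*$. By Section~\ref{sec:dual}, $(P_\theta,\varphi_\theta)$ is a calibration of $\Pi_*$ with slack $H_*$, and $\mu_*$ is a barycenter.

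Any barycenter $\mu$ of $\Pi_*$ is carried by $\{H_*=0\}=\{0\}\cup\Sigma$ and satisfies $\nabla\varphi_\theta\#\mu=P_\theta$ almost surely. Hence $\mu\{x:\theta\cdot x=0\}=P_\theta\{0\}=\frac12$. Averaging over $\theta$ gives $\mu\{0\}=\frac12$.

Next let $(P_\theta,\varphi)$ be any calibration of $\Pi_*$, with slack $H$. The coupling $(\mathrm{id},\nabla\varphi_\theta)\#\mu_*$ is optimal, so $\nabla\varphi_\theta(x)\in\partial\varphi(x)$ for all $x\in\Sigma$. The subgradient inequalities at $x,x'\in\Sigma$ show that the values of $\varphi-\varphi_\theta$ at these points differ by at most $C|x-x'|^2$. As $d\ge2$, the function $\varphi-\varphi_\theta$ is therefore constant on $\Sigma$. Every point of $B_1$ lies on a chord orthogonal to $\theta$, along which $\varphi_\theta$ is constant and $\varphi$ is convex. So on $B_1$, the function $\varphi-\varphi_\theta$ is at most its value on $\Sigma$. Both slacks vanish on $\Sigma$, and taking expectations gives $H\ge H_*>0$ on $A$.

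Finally, let $\Pi_n\to\Pi_*$, with barycenters $\mu_n$ and slacks $H_n$. Along a subsequence, the calibrations converge to a calibration of $\Pi_*$ and the $\mu_n$ converge to a barycenter of $\Pi_*$. The slacks then converge uniformly, so eventually $H_n>0$ on $A$ and $\mu_n(A)=0$. Also $\mu_n(B)\to\frac12$. Hence \eqref{eq:shell} holds on a neighborhood of $\Pi_*$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tilt}]
Put $\varphi^\circ=\frac12|x|^2-a\chi$ and $\psi(y)=\max_{x\in\supp\mu}\{x\cdot y-\varphi^\circ(x)\}$. For $x\in\supp\mu$ we have $\nabla\varphi^\circ(x)=x\in\D$, so $\psi^*=\varphi^\circ$ on $\supp\mu$. Let $\upsilon$ be uniform on $\D$. The measure $p=\nabla\psi\#\upsilon$ is carried by $\supp\mu$. It is thus a weak limit of probability measures $p_n$ whose densities with respect to $\mu$ are bounded above and away from zero.

Write $\varphi_{p_n,\upsilon}=\psi_n^*$. By continuity of potentials, $\psi_n^*$ converges uniformly to $\psi^*$ plus a constant. The density $\tilde q_n=\upsilon\cdot(\mathrm d\mu/\mathrm dp_n)\circ\nabla\psi_n$ is bounded above and away from zero, and $\nabla\psi_n\#\tilde q_n=\mu$. Hence $\varphi_{\mu,\tilde q_n}=\psi_n^*$, and \eqref{eq:tilt} holds with $\tilde q_n$ in place of $q$ for large $n$. By continuity it also holds for $q\in\mathcal Q$ close enough to $\tilde q_n$.
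\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
We use Delalande and M\'erigot (2023, Theorem 2.1). For a density $q$ that is bounded above and away from zero on the convex body $\D$, it provides a constant $C_q$ such that, for all $p,p'\in\W$,
\[
\mathrm{Var}_p(\phi_{p',q}-\phi_{p,q})\le C_qI,\qquad I=\int(\phi_{p',q}-\phi_{p,q})\dd(p'-p).
\]
For $p'=(1+\xi)p$, the Cauchy--Schwarz inequality gives $I^2\le C_qI\int\xi^2\dd p$, so $I\le C_q\int\xi^2\dd p$. By \eqref{eq:sub} with $p$ and $p'$ exchanged,
\[
\tfrac12W_2^2(p',q)-\tfrac12W_2^2(p,q)\le\int\phi_{p,q}\,\xi\dd p+I .\qedhere
\]
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:est}}

Let $\bar\Pi_t$ be the law of $P$ given $|T-t|\le h$. The pairs satisfying \eqref{eq:close} form a closed set, so the laws that are $(\Lambda h,\Lambda h)$-close to $\Pi_t$ form a closed convex set. By (A2) this set contains $\bar\Pi_t$. Under (R2), $t\mapsto\Pi_t$ is bounded with bounded second differences in total variation, and hence Lipschitz in that norm. Pairing $s$ with $-s$ and using (R1) then gives
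\[
\Big\|\int_{-h}^h(\Pi_{t+s}-\Pi_t)f_T(t+s)\dd s\Big\|_{\mathrm{TV}}\le Ch^3,
\]
so that $\|\bar\Pi_t-\Pi_t\|_{\mathrm{TV}}\le Ch^2$. In both cases Theorem~\ref{thm:lip} gives $\nm{\mu_{\bar\Pi_t}-\mu_t}\le Ch^\gamma$.

Given the number $m$ of times in the window, the corresponding responses are independent draws from $\bar\Pi_t$. Since $m$ is binomial, $\E[1/\max(m,1)]\le C/(nh)$. By \eqref{eq:emp},
\[
\E\nm{\widehat\mu_t-\mu_t}^2\le C\big(h^{2\gamma}+(nh)^{-1}\big).
\]
The same holds at $t+\Delta$. Theorem~\ref{thm:est} follows from the triangle inequality and Theorem~\ref{thm:exist}.

\begin{proof}[Proof of \eqref{eq:emp}]
Let $(P_i,\varphi_i)$, $i\le m$, be independent copies of a calibration $(P,\varphi)$ of $\Pi$, with slack $H$. Put $\bar\varphi=m^{-1}\sum_i\varphi_i$, $\mu=\mu_\Pi$, $\mu'=\widehat\mu^{(m)}$ and $\sigma=\mu'-\mu$. Both barycenters lie in $\W_L$. Given the sample, let $I$ be uniform on $\{1,\dots,m\}$, and let $(P_I,\varphi')$ be a calibration of the empirical law, with slack $H'$. Write $\E_*$ for expectation given the sample, and put $\mathcal B=\int(\varphi_I-\varphi')\dd\sigma\ge0$. With $\mathcal H$ and $\mathcal N$ as in \eqref{eq:two},
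\[
\E_*\mathcal B+\mathcal H=\int(\bar\varphi-\E\varphi)\dd\sigma\le\Xi\,\nm\sigma,\qquad \Xi=\|\nabla\bar\varphi-\nabla\E\varphi\| .
\]
The $\nabla\varphi_i$ are independent and bounded in $L^2(\D)$, so $\E\Xi^2\le C/m$.

Let $\mathcal N_0=\{(x,\tau):H(x)\le k_0\tau\}$, a deterministic set that contains $\mathcal N$. Call a point of $\mathcal N_0$ \emph{bad} if $\kappa_{\varphi_i}>4k_1$ there for more than half of the indices $i$. By \eqref{eq:kappa}, each index has this property with probability at most $1/4$. By Chebyshev's inequality, a given point is bad with probability at most $3/m$.

At a point of $\mathcal N$, \eqref{eq:kappa} also shows that $\kappa_{\varphi'}>4k_1$ has conditional probability at most $1/4$. If the point is not bad, then $\kappa_{\varphi_I}+\kappa_{\varphi'}\le8k_1$ with conditional probability at least $1/4$. Thus \eqref{eq:one} with $\varepsilon=0$ and \eqref{eq:two} give
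\[
\nm\sigma^2\le C\,\Xi\,\nm\sigma+C\iint_{\mathrm{bad}}\sigma_\tau^2 .
\]

For $\tau\le1$ we have $|\sigma_\tau|\le L\,\Gamma_\tau*\mathbf 1_\D$. For $\tau>1$ we have $|\sigma_\tau(x)|\le C\tau^{-(d+1)/2}e^{-|x|^2/(16\tau)}$, since $\sigma$ has mass zero and is carried by $\D$. This envelope is deterministic and square integrable in $(x,\tau)$. So the last integral has expectation at most $C/m$, and \eqref{eq:emp} follows.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

Bonneel, N., Rabin, J., Peyr\'e, G. and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. \emph{J. Math. Imaging Vision} 51, 22--45.

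Caja-Lopez, F.-U., Delgadino, M. G. and Kitagawa, J. (2026). Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance. arXiv:2605.24232.

Carlier, G., Delalande, A. and M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188, 1257--1286.

Carlier, G., Eichinger, K. and Kroshnin, A. (2021). Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. \emph{SIAM J. Math. Anal.} 53, 5880--5914.

Chen, Y. and M\"uller, H.-G. (2021). Wasserstein gradients for the temporal evolution of probability distributions. \emph{Electron. J. Stat.} 15, 4061--4084. arXiv:1809.03498.

Chewi, S., Maunu, T., Rigollet, P. and Stromme, A. J. (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{Proceedings of the Conference on Learning Theory}.

Delalande, A. and M\'erigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 3321--3357.

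Fan, J. and M\"uller, H.-G. (2021). Conditional Wasserstein barycenters and interpolation/extrapolation of distributions. arXiv:2107.09218.

Kim, Y.-H. and Pass, B. (2017). Wasserstein barycenters over Riemannian manifolds. \emph{Adv. Math.} 307, 640--683.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2229--2250.

Letrouit, C. and Manole, T. (2026). Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

Li, P., Zhu, C. and Chen, X. (2026). Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

Nazarov, F., Treil, S. and Volberg, A. (1999). The Bellman functions and two-weight inequalities for Haar multipliers. \emph{J. Amer. Math. Soc.} 12, 909--928.

Petermichl, S. and Volberg, A. (2002). Heating of the Ahlfors--Beurling operator: weakly quasiregular maps on the plane are quasiregular. \emph{Duke Math. J.} 112, 281--305.

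Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 1489--1501.

Santambrogio, F. and Wang, X.-J. (2016). Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.} 58, 152--158.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

Yi, S., Balakrishnan, S. and Mena, G. (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.

\endgroup
\end{document}
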